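# A SHARP SMOOTHNESS CONDITION FOR STATIONARITY OF THE LIMITS OF VARIABLE METRIC ALGORITHMS WITH EXACT SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the Fletcher-Powell or the BFGS algorithm, run with exact searches and without sequence breaking, produces a convergent sequence. The limit is known to be stationary if the gradient is Lipschitz continuous. We show that, for general (nonconvex) functions of three or more variables, no weaker modulus of continuity suffices. For each weaker modulus, a function having that modulus is constructed on which these algorithms converge to a nonstationary point. The function is twice differentiable everywhere, and twice continuously differentiable except at one point. Each iterate is both the first local minimum and the unique global minimum on its search ray. In contrast, a convergent Fletcher-Reeves sequence has a stationary limit whenever the gradient is continuous.

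## I. INTRODUCTION

A descent algorithm which reverts to steepest descent whenever its direction is nearly orthogonal to the gradient can be analyzed using only continuity of the gradient. Messerli [1] did this for three hybrid algorithms. Without such sequence breaking, he proved that the limit of a convergent Fletcher-Reeves sequence [2] is stationary if the function is twice continuously differentiable. In his Remark 3 he asked whether this hypothesis could be removed from the underlying angle criterion. He also noted that the available proofs for unbroken conjugate gradient methods on general functions all needed at least as much smoothness.

The question is most serious for the variable metric algorithm of Davidon, Fletcher and Powell [3, 4], which is counted among the conjugate gradient methods in [1]. With exact searches, it generates the same points as the BFGS algorithm [5]. Powell proved its convergence for smooth convex functions [6, 7], and treated smooth functions of two variables in [8]. For general functions, Pu and Yu [9] proved that a convergent sequence has a stationary limit if the gradient is Lipschitz continuous.

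Our main result is that the hypothesis of Pu and Yu is the exact one. In three or more variables, their conclusion fails for every modulus of continuity weaker than the Lipschitz modulus. Thus it fails for every Hölder exponent below one, and for moduli as mild as $t\log\log(1/t)$. It also fails if "twice continuously differentiable" is replaced by "twice differentiable". The example is nonconvex, but its only stationary point is its global minimum.

The closest earlier example is that of Thompson [10]. He used a terraced spiral to obtain convergence, with exact searches, to a point where the gradient is nonzero but discontinuous. We borrow the idea of a terraced spiral. In the smooth examples of Powell [11], Mascarenhas [12] and Dai [13], the iterates do not converge. The recent smooth examples [14, 15] concern Wolfe searches, while Xie [16] obtains a nonstationary limit with Wolfe searches on a nonsmooth convex function. The new ingredient here is a long run of almost collinear steps, along which the length of the gradient oscillates by an arbitrarily small amount. The update records each oscillation as curvature, and these contributions add up.

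Section II states the results. It includes two elementary propositions on the algorithms and the angle criterion of [1], for which no priority is claimed. Section III contains the construction.

## II. ALGORITHMS: DEFINITIONS AND CONVERGENCE THEORY

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$, and let $n\ge2$. At a point $x_i$ with $g_i=g(x_i)\ne0$, each algorithm selects $p_i$ with $\langle g_i,p_i\rangle<0$. It then takes for $x_{i+1}$ a minimum of $f$ on the ray $x_i+\lambda p_i$, $\lambda\ge0$. Writing $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$, we have

$$\langle g_{i+1},s_i\rangle=0,\qquad \delta_i:=\langle y_i,s_i\rangle=-\langle g_i,s_i\rangle>0. \tag{1}$$

An algorithm has the *limit property* for $f$ if every infinite convergent sequence which it generates has a stationary limit.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at 0 and nowhere else. We write $f\in C^{1,\omega}$ if, on each bounded set, $\|g(x)-g(x')\|$ is at most a constant times $\omega(\|x-x'\|)$. By concavity, either $\omega(t)=O(t)$, or

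$$\omega(t)/t\to\infty\quad\text{as }t\to0. \tag{2}$$

We first consider two algorithms of [1] with sequence breaking removed. Both start with $p_0=-g_0$.

**Algorithm $A_1(0)$** For $i\ge1$, let $-p_i$ be the shortest vector on the line through $g_{i-1}$ and $g_i$.

**Algorithm $A_3(0)$ (Normalized Fletcher-Reeves)** For $i\ge1$, let

$$p_i=\frac{\|g_i\|^2p_{i-1}-\|p_{i-1}\|^2g_i}{\|g_i\|^2+\|p_{i-1}\|^2}.$$

**Proposition 1** Both algorithms have the limit property for every continuously differentiable $f$.

**Proof:** Suppose that $g_i\to g^*\ne0$. For $A_3(0)$, the vectors $u_i=p_i/\|p_i\|^2$ satisfy $u_i=u_{i-1}-g_i/\|g_i\|^2$. Hence $u_i/i$ has a nonzero limit. But the two terms on the right are orthogonal, so $\|u_i\|^2=O(i)$, a contradiction.

For $A_1(0)$, we have $\langle g_i,p_i\rangle=-\|p_i\|^2$ and $\langle g_{i+1},p_i\rangle=0$. The component of $g_i$ orthogonal to $g_{i+1}$ therefore has length at least $\|p_i\|$. Computing the area of the triangle $0,g_i,g_{i+1}$ in two ways gives $\|p_{i+1}\|\,\|y_i\|\ge\|g_{i+1}\|\,\|p_i\|$. Thus $\|p_{i+1}\|/\|p_i\|\to\infty$, contrary to $\|p_i\|\le\|g_i\|$.

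The angle criterion [1, Theorem 3] deduces stationarity of the limit from $\sum\cos^2\angle(p_i,-g_i)=\infty$. It remains valid for Lipschitz gradients [17], but it cannot be extended further.

**Proposition 2** If (2) holds, there are a convex $f\in C^{1,\omega}$ on $R^2$ and a descent sequence with exact searches which satisfies the angle criterion and converges to a nonstationary point.

**Proof:** Let $f(\xi,z)=z+\int_0^{|\xi|}\omega$. Choose $\tau_j\downarrow0$ with $2^j\tau_j\le\omega(\tau_j)\le1$. Form $t_0,t_1,\ldots$ by repeating each $\tau_j$ exactly $\lceil\omega(\tau_j)^{-2}\rceil$ times. Then $\sum\omega(t_i)^2=\infty$ and $\sum t_i\omega(t_i)<\infty$. Put

$$\xi_i=(-1)^it_i,\qquad z_{i+1}=z_i-(t_i+t_{i+1})\,\omega(t_{i+1}).$$

These points converge and satisfy (1), so the searches are exact by convexity. The $i$-th cosine is at least $\omega(t_i)/2$, while $g$ never vanishes.

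**Algorithm $V$ (Variable metric)** Let $H_0$ be symmetric positive definite. Set $p_i=-H_ig_i$ and

$$H_{i+1}=H_i-\frac{H_iy_iy_i^TH_i}{\langle y_i,H_iy_i\rangle}+\frac{s_is_i^T}{\delta_i}+\kappa_i\hat s_i\hat s_i^T,\qquad \hat s_i=\frac{s_i}{\delta_i}-\frac{H_iy_i}{\langle y_i,H_iy_i\rangle}, \tag{3}$$

where the $\kappa_i\ge0$ are arbitrary. The choice $\kappa_i=0$ gives the Fletcher-Powell algorithm, and $\kappa_i=\langle y_i,H_iy_i\rangle$ gives BFGS.

To remove the dependence on $\kappa_i$, define

$$\mu_i=\langle g_i,H_ig_i\rangle,\quad u_i=\frac{p_i}{\mu_i},\quad K_i=H_i-\mu_iu_iu_i^T,\quad C_i=H_i^{-1}-\frac{g_ig_i^T}{\mu_i}.$$

Then $\langle g_i,u_i\rangle=-1$ and $s_i=\delta_iu_i$. The matrices $K_i$ and $C_i$ are positive semidefinite, with kernels spanned by $g_i$ and $u_i$ respectively. In particular, the pair $(g_i,C_i)$ determines the search ray. The following lemma is a form of Dixon's theorem [5].

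**Lemma 1** Let $g_{i+1}\ne0$, $\gamma_i=\langle g_{i+1},K_ig_{i+1}\rangle$ and $q_i=K_ig_{i+1}/\gamma_i$. Then $H_{i+1}$ is positive definite, and

$$u_{i+1}=u_i-q_i,\qquad\langle y_i,q_i\rangle=1, \tag{4}$$

$$K_{i+1}=K_i-\gamma_iq_iq_i^T+\frac{s_is_i^T}{\delta_i},\qquad C_{i+1}=\Big(C_i-\frac{g_{i+1}g_{i+1}^T}{\gamma_i}\Big)+\frac{y_iy_i^T}{\delta_i}. \tag{5}$$

Moreover, $\gamma_i$ is the only number for which the matrix in parentheses has rank $n-2$.

**Proof:** We drop the index $i$ and mark $i+1$ by a prime. By (1), $g'$ is not parallel to $g$, so $\gamma>0$. Also $\langle g',q\rangle=1$ and $\langle g,q\rangle=0$. Write

$$K=\gamma qq^T+\sum_{k=1}^{n-2}a_ka_k^T,$$

where the $a_k$ are orthogonal to $g$ and $g'$. Substituting $H=K+\mu uu^T$ and $Hy=\gamma q+\mu u$ in (3) gives

$$H'=\mu'(u-q)(u-q)^T+\delta uu^T+\sum a_ka_k^T,\qquad\mu'=\frac{\gamma\mu}{\gamma+\mu}+\frac{\kappa\gamma^2}{(\gamma+\mu)^2}>0.$$

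Thus $H'$ is positive definite and $H'g'=-\mu'(u-q)$. This proves (4) and the formula for $K'$.

The basis dual to $(u,q,a_1,\ldots)$ has the form $(-g,g',c_1,\ldots)$. The basis dual to $(u-q,u,a_1,\ldots)$ is then $(-g',y,c_1,\ldots)$. Inverting $H$ and $H'$ in these bases yields

$$C=g'g'^T/\gamma+\sum c_kc_k^T,\qquad C'=yy^T/\delta+\sum c_kc_k^T,$$

and the remaining assertions follow.

The next result is due to Pu and Yu [9]. For completeness we give a short proof, based on Powell's device of comparing two traces [6, 7].

**Theorem 1** Algorithm $V$ has the limit property if $g$ is Lipschitz continuous on bounded sets.

**Proof:** Suppose that an infinite sequence of iterates has diameter at most $D$, that $\|y_i\|\le L\|s_i\|$, and that $\|g_i\|\ge\varepsilon>0$ for all $i$. We show that $\varepsilon\le LD$. Applying this to the tails of a convergent sequence proves the theorem.

Let $U_k=\sum_{i<k}\|q_i\|$. By (4), $\|q_i\|\ge1/(LD)$, so $U_k\to\infty$. Summation by parts gives

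$$S_k:=\sum_{i<k}\frac{\|s_i\|^2}{\delta_i}=\sum_{i<k}\langle s_i,u_i\rangle=\langle x_k-x_0,u_0\rangle-\sum_{i<k}\langle x_k-x_{i+1},q_i\rangle\le D(\|u_0\|+U_k).$$

Taking traces in (5) and using the Schwarz inequality, we obtain

$$\varepsilon^2U_k^2\le\Big(\sum_{i<k}\gamma_i\|q_i\|^2\Big)\Big(\sum_{i<k}\frac{\|g_{i+1}\|^2}{\gamma_i}\Big)\le(\operatorname{tr}K_0+S_k)(\operatorname{tr}C_0+L^2S_k).$$

Now divide by $U_k^2$ and let $k\to\infty$.

We can now state the main result.

**Theorem 2** Let $n\ge3$, let $\omega$ satisfy (2), and let $x_0$ and a symmetric positive definite $H_0$ be given. There are $f\in C^{1,\omega}$ and $x^*\in R^n$ with the following properties.

(i) $f$ is twice differentiable everywhere, and twice continuously differentiable except at $x^*$.

(ii) $f$ equals a strictly convex quadratic outside a bounded set, and its only stationary point is its global minimum.

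(iii) For every choice of the $\kappa_i$, algorithm $V$ generates the same infinite sequence. On the $i$-th search ray, $f$ decreases strictly up to $x_{i+1}$, and exceeds $f(x_{i+1})$ everywhere beyond it.

(iv) $x_i\to x^*$, and $g(x^*)\ne0$.

The proof occupies Section III. Together with the preceding results, it gives a complete classification.

**Theorem 3** Algorithm $V$ has the limit property for every $f\in C^{1,\omega}$ on $R^n$ if and only if $n=2$ or $\omega(t)=O(t)$.

**Proof:** For $n\ge3$, use theorems (1) and (2). For $n=2$, relation (4) gives $\langle y_i,p_{i+1}\rangle=0$. After the first step, the search rays are therefore those of $A_1(0)$. The proof of proposition (1), applied for $i\ge1$, covers this case.

**Remark 1** The inequality $\varepsilon\le LD$ indicates what the example must do. To confine the iterates near a set of diameter $\ell$, it needs second derivatives of order $1/\ell$. To belong to $C^{1,\omega}$, it may sustain them only over distances much smaller than $\ell$. We therefore spread them over many short steps.

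## III. CONSTRUCTION OF THE EXAMPLE

We first construct points and gradients in $R^3$ which obey the recurrences of lemma (1). We then fit a function to them.

**A normal form** Write points of $R^3$ as $(X,z)$, with $X\in R^2$. For a unit vector $e\in R^2$, let $e^\perp$ be $e$ turned left through a right angle. For $P\in R^2$, let $[P]=(P,1)(P,1)^T$. We say that $(g,C)$ is in *normal form* if

$$g=v\,(Y,1),\qquad C=M[P]+\frac{w^2}{M}(e^\perp,0)(e^\perp,0)^T,\qquad P=Y+\frac{ae+be^\perp}{M}, \tag{6}$$

where $v,M,w,a>0$ and $b$ is real. The next lemma lets us prescribe the horizontal length $h$ of a step, the turn $\phi$ which follows it, and the next value of $v$.

**Lemma 2** Assume (6). Let $h>0$, $0<\phi<\pi/2$ and $v'=(1+\zeta)v>0$. Suppose that $r>0$ satisfies

$$(1+\zeta)r+\zeta w^2/r=b+a\cot\phi. \tag{7}$$

Put

$$Y'=P-re^\perp/M,\qquad s=h\,(e,-\langle Y',e\rangle),\qquad g'=v'(Y',1). \tag{8}$$

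Then $s$ points along the search ray, $\langle g',s\rangle=0$, and $\delta=vah/M$. If the step is $s$ and the new gradient is $g'$, then $(g',C')$ is in normal form, with $e'=e\cos\phi+e^\perp\sin\phi$ and

$$
\begin{aligned}
M'&=(\theta+\tau)M,& a'&=(1+\tau/\theta)\,r\sin\phi,\\
b'&=a'\cot\phi-\frac{v'-v}{h\sin\phi},\qquad& w'^2&=\frac{\theta va}{h\sin^2\phi}.
\end{aligned} \tag{9}
$$

Here $\theta=r^2/(r^2+w^2)$ and $\tau=v\zeta^2/(ah)$.

**Proof:** Since $\langle Y',e\rangle=\langle P,e\rangle$, we have $Cs=0$, $\langle g',s\rangle=0$ and $\langle g,s\rangle=-vah/M$.

Let $\tilde P=Y'+re^\perp/(\theta M)$. Direct expansion gives

$$C=(1-\theta)M[Y']+\theta M[\tilde P].$$

The first term is a multiple of $g'g'^T$, so lemma (1) gives $C'=\theta M[\tilde P]+yy^T/\delta$. By (7),

$$y=v\zeta(\tilde P,1)+\frac vM(E,0),\qquad E=ae+\big(b-r-\zeta r/\theta\big)e^\perp=-\frac a{\sin\phi}\,e'^\perp.$$

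Completing the square, we find

$$C'=M'[P']+\frac{\theta v}{ahM'}(E,0)(E,0)^T,\qquad P'=\tilde P+\frac{v\zeta}{ahM'}E.$$

Finally, $M'(P'-Y')=(1+\tau/\theta)re^\perp+v\zeta E/(ah)$. Resolving this vector along $e'$ and $e'^\perp$ gives (9).

**Choice of parameters** We use two absolute constants: a small $\eta\le10^{-3}$ and a large $\Lambda\ge12$. For $j\ge0$, let $\ell_j=(0.99)^j$. By (2), we can choose integers $N_j$ so large that the numbers

$$\sigma_j=\frac{\ell_j}{4N_j},\qquad\varepsilon_j=\frac{\Lambda}{4N_j}$$

satisfy

$$\varepsilon_j\le\eta\ell_j^2,\qquad\omega(t)\ge t/\ell_j\quad\text{for }0\le t\le\sigma_j. \tag{10}$$

Next choose integers $m_0<m_1<\cdots$ with $\log m_j\ge N_j$.

The horizontal projection of the path will consist of loops numbered $m\ge m_0$. On a loop with $m_j\le m<m_{j+1}$, we write $\ell,N,\sigma,\varepsilon$ for $\ell_j,N_j,\sigma_j,\varepsilon_j$. Thus

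$$1/\ell\le N\le\log m,\qquad\frac1{4\log^2m}\le\sigma\le\eta\ell,\qquad\frac\varepsilon\sigma=\frac\Lambda\ell. \tag{11}$$

We take $m_0$ sufficiently large throughout. Constants in $O(\cdot)$ are absolute, and terms $o(1)$ tend to zero uniformly as $m_0\to\infty$. If step $i$ belongs to loop $m$, we put

$$d_i=\exp(-8\log^2m),\qquad\Delta_i=\exp(-\sqrt m).$$

The symbol $Q_i$ denotes a bound of the form $\exp(O(\log^2m))$, which may change from one occurrence to the next. Note that $Q_i\Delta_i^{1/2}=o(1)$ and $\Delta_i/2\le\Delta_{i+1}\le\Delta_i$.

**The spiral** Let $\nu_0,\ldots,\nu_4$ be the outward unit normals of a regular pentagon, in counterclockwise order. Put

$$\rho_m=\ell+1/m,\qquad L_{m,k}=\{X:\langle X,\nu_k\rangle=\rho_m\}.$$

The path follows the lines $L_{m,0},\ldots,L_{m,4},L_{m+1,0},\ldots$ counterclockwise. It starts at $X_0=L_{m_0,1}\cap L_{m_0,2}$, with $e$ directed along $L_{m_0,2}$ and

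$$a=\Lambda,\qquad b=0,\qquad w=v=1,\qquad M=\exp(m_0).$$

The recurrences (7) and (9) do not involve $Y_0$, which will be chosen later.

Ordinarily, a side is traversed in one step, followed by a left turn of $72^\circ$. If $a\ell\le\Lambda$ at the beginning of a side on $L_{m,2}$, that side is instead *subdivided* as follows.

1. Take $2N$ steps of length $\sigma$, and then one step of length $\ell/2$. After the $k$-th of these steps, turn left through $m^{-3k}$ radians. We call these $2N+1$ steps *flat*.
2. Take one more step, ending on $L_{m,3}$, and turn onto that line.

Set $v=1+\varepsilon$ at the ends of the flat steps numbered $1,3,\ldots,2N-1$. Set $v=1$ at every other vertex.

All steps which are not flat will be called *corner* steps. A regular pentagon of inradius $\ell$ has side $2\ell\tan36^\circ\approx1.45\,\ell$. Hence every corner step has length between $\ell/3$ and $2\ell$, and is followed by a turn of $72^\circ+o(1)$. The vertices $X_i$ lie in the disc of radius $1.3$, and $X_i\to0$.

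**Lemma 3** Equation (7) has a positive root at every step. The roots, and the initial values $Y_0$ and $z_0$, can be chosen so that the points $x_i=(X_i,z_i)$ given by (8) satisfy

$$\|Y_i\|,\ |z_i|,\ \delta_i\ \le\ \Delta_i^2. \tag{12}$$

**Proof:** A subscript minus refers to the preceding step. At the first step we take $\phi_-=72^\circ$. We verify inductively that

$$a\ell\ge\Lambda/20,\qquad a\ge a_-/2. \tag{13}$$

*Flat steps.* By (9), (11) and (13), or by the initial values,

$$|b|\le\frac{21a}{\sin\phi_-},\qquad w^2=O\Big(\frac a{\sigma\sin^2\phi_-}\Big).$$

Also $\phi/\sin\phi_-\le2m^{-3}$. The right side $r_0$ of (7) therefore satisfies

$$r_0\sin\phi=a\,(1+O(m^{-3})),\qquad\frac{w^2}{r_0^2}=O\Big(\frac{m^{-6}}{a\sigma}\Big)=O(m^{-3}).$$

Since $|\zeta|\le\eta$, the larger root of (7) is real and positive, with $(1+\zeta)r=r_0(1+O(m^{-3}))$ and $\theta=1-O(m^{-3})$. By (9),

$$\frac{v'a'}{va}=(1+\tau)(1+O(m^{-3})),\qquad\frac{M'}M=(1+\tau)(1+O(m^{-3})). \tag{14}$$

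Now $va(1+\tau)=va+(v'-v)^2/h$. Over the flat steps of one side,

$$\sum\frac{(v'-v)^2}h=\frac{2N\varepsilon^2}\sigma=\frac{\Lambda^2}{2\ell}. \tag{15}$$

This sum is independent of $N$, and the errors in (14) accumulate only to a factor $1+o(1)$. Thus, if $a\ell=\alpha\le\Lambda$ before the flat steps, then $a\ell=(\alpha+\Lambda^2/2)(1+o(1))$ after them. By (14), they multiply $M$ by at least $\Lambda/3$. During these steps, neither $va$ nor $M$ falls below $1-o(1)$ times its initial value.

*Corner steps.* Here $\zeta=\zeta_-=0$, $v=v_-=1$ and $h_-\ge\ell/3$. Hence $r=a(\cot\phi+\cot\phi_-)>0$, and

$$\frac{a'}a=\frac{\sin(\phi+\phi_-)}{\sin\phi_-},\qquad 1-\frac{M'}M\le\frac{w^2}{r^2}\le\frac{a_-\sin^2\phi}{h_-a^2\sin^2(\phi+\phi_-)}=O\Big(\frac1{a\ell}\Big). \tag{16}$$

At the last step of a subdivided side, $\phi_-=m^{-3(2N+1)}$. After this step, therefore,

$$\Lambda<a\ell\le\exp(O(\log^2m)). \tag{17}$$

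On an undivided side, $a'/a=2\cos72^\circ+o(1)$. Allowing for a possible change in $\ell$, such a step multiplies $a\ell$ by a number in $[0.6,\,0.62]$.

The test for subdivision is made on every fifth side. Consequently every side begins with $a\ell\ge(0.6)^5\Lambda>\Lambda/13$. Together with (14) and (16), this proves (13).

*Growth of $M$.* On the undivided sides between two subdivisions, $a\ell$ decreases geometrically and stays above $\Lambda/20$. By (16), the relative losses of $M$ on all intervening corner steps sum to $O(1/\Lambda)$. Fix $\Lambda$ so large that this sum is at most $1/2$. Then $M$ at least doubles from the beginning of one subdivided side to the beginning of the next.

By (17), successive subdivisions are $O(\log^2m)$ loops apart. Since initially $M=\exp(m_0)$, it follows that

$$M\ge\exp(m^{2/3})\quad\text{throughout loop }m.$$

At step $i$, the numbers $a$, $|b|$ and $r$ are at most $Q_i$. By (6) and (8), both $\delta_i$ and $\|Y_{i+1}-Y_i\|$ are at most $Q_i\exp(-m^{2/3})$. Each loop has $O(\log m)$ steps, so these bounds are summable. Choose $Y_0$ so that $Y_i\to0$. Since $z_{i+1}-z_i=-h_i\langle Y_{i+1},e_i\rangle$, we may then choose $z_0$ so that $z_i\to0$. Summing the tails gives (12).

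We now have $x_i\to0$ and $g_i=v_i(Y_i,1)\to(0,0,1)$. To fit a function, we need room between the different parts of the spiral. Call the segment $X_iX_{i+1}$ *edge $i$*, and let $\Gamma$ be the union of the edges and the origin.

**Lemma 4** We have $h_i\ge d_i$ and $\sin\phi_i\ge d_i$. The part of $\Gamma$ from $X_{i+2}$ onward, including the origin, lies to the left of the line through edge $i$, at distance at least $d_i$.

**Proof:** Let edge $i$ belong to the side which starts along $L_{m,k}$. We have $h_i,h_{i+1}\ge\sigma$ and $\phi_i\ge m^{-3(2N+1)}$. By (11), each of $h_i$, $\sin\phi_i$ and $h_{i+1}\sin\phi_i$ exceeds $d_i$. The last number is the distance of $X_{i+2}$ from the line through edge $i$.

In the disc of radius 2, this line is within $O(m^{-3})$ of $L_{m,k}$. Every vertex from the end of loop $m$ onward, other than $X_{i+1}$, satisfies

$$\langle X,\nu_k\rangle\le\rho_{m+1}\le\rho_m-\frac1{2m^2}.$$

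These vertices therefore have the required distance. Between $X_{i+2}$ and the end of loop $m$, the path turns left and its direction differs from that of edge $i$ by less than a full turn. Its signed distance from the line first increases and then decreases, so it is least at an endpoint. The assertion for edges and for the origin follows from that for vertices.

**Proof of theorem (2)** Regard $R^3$ as the span of the first three coordinates of $R^n$, and let $X,z$ denote those coordinates of $x$. Fix a smooth $\chi:R\to[0,1]$ which equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. The function is assembled from three parts.

*Oscillation of the gradient.* For each $j$, take the regular pentagon of inradius $\ell_j$ with normals $\nu_k$, in the plane $z=0$. On its side with normal $\nu_2$, mark the points $c_{jk}$ at distances $(2k-1)\sigma_j$ from the initial corner, for $1\le k\le N_j$. Put

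$$B(x)=\sum_{j,k}\varepsilon_j\,z\,\chi\big(8\|x-c_{jk}\|/\sigma_j\big).$$

The terms are supported in disjoint balls of radius $\sigma_j/2$. The vertices with $v_i=1+\varepsilon$ are within $O(1/m)=o(\sigma)$ of a centre, and all other vertices are farther than $\sigma/4$ from every ball. Hence

$$z+B(x)=v_iz\quad\text{within distance }\sigma/10\text{ of }x_i. \tag{18}$$

A term with index $j$ has gradient $O(\varepsilon_j)$ and second derivatives $O(\Lambda/\ell_j)$. Between two points at distance $t$, its gradient changes by $O(\Lambda\min(t,\sigma_j)/\ell_j)$, which is $O(\Lambda\omega(t))$ by (10). At most two terms are involved at two given points. Also, by (10), $B(x)=O(\|x\|^3)$ and $\nabla B(x)=O(\|x\|^2)$. Thus $B\in C^{1,\omega}$, and $B$ is twice differentiable at 0. It is smooth elsewhere, and $\nabla B=O(\eta)$.

*Terraces.* Let $\Gamma_i$ be the part of the path between the midpoints of edges $i-1$ and $i$, and let $\Gamma_0$ be the first half of edge 0. Adjacent edges meet at obtuse angles, and $d_i$ is nonincreasing. Lemma (4) therefore gives two facts.

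(a) $\Gamma_k$ is at distance at least $d_k/2$ from the origin and from every edge other than $k-1$ and $k$.

(b) For $k\ne i$, $\Gamma_k$ is at distance at least $\max(d_i,d_k)/2$ from $X_i$.

By mollifying an indicator function, choose $\chi_i:R^2\to[0,1]$ equal to 1 within $d_i/20$ of $\Gamma_i$ and supported within $d_i/10$ of it, with first and second derivatives at most $Q_i$. Let $\psi_i=\chi_i(1-\chi_{i+1})$. By (a), $\psi_i+\psi_{i+1}=1$ on edge $i$, and the other $\psi_k$ vanish there. By (b), $\psi_i=1$ within $d_i/20$ of $X_i$, and the other $\psi_k$ vanish there.

Let $F_i=\sum_{k\ge i}\Delta_k$, so that $F_i\le Q_i\Delta_i$. In the oblique coordinates

$$X=X_i+\xi_1(X_i-X_{i-1})+\xi_2(X_{i+1}-X_i),$$

define

$$T_i(X)=F_i+\Delta_{i-1}\sin^2\frac{\pi\xi_1}2-\Delta_i\sin^2\frac{\pi\xi_2}2+v_i\langle Y_i,X-X_i\rangle.$$

For $i=0$, replace $X_0-X_{-1}$ by $e_0^\perp$ and take $\Delta_{-1}=0$. By lemma (4), $\psi_iT_i$ and its first two derivatives are at most $Q_i\Delta_i$. Hence

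$$G=\sum_i\psi_iT_i$$

is twice continuously differentiable on $R^2$, with $C^2$ norm $o(1)$.

*A barrier.* We use the regularized distance [18, Chapter VI, Theorem 2]. For any closed set in $R^2$, there is a smooth function on its complement which is comparable to the distance from the set, and whose derivatives of order $k$ are $O(\mathrm{dist}^{1-k})$. The constants do not depend on the set.

Let $W$ be the cube of this function for $\Gamma$, extended by zero. Then $W$ is twice continuously differentiable, is comparable to $\mathrm{dist}(X,\Gamma)^3$, and vanishes on $\Gamma$ together with its gradient.

Now define

$$f(x)=z+B(x)+\chi(\|x\|)\big(G(X)+\eta W(X)\big)+\big(1-\chi(\|x\|)\big)\,\eta\|x\|^2. \tag{19}$$

Then $f\in C^{1,\omega}$, and (i) holds with $x^*=0$. For $\|x\|\le4$ we have $\partial f/\partial z\ge1-O(\eta)-o(1)$. Fix $\eta$ so small that this exceeds $1/2$. For $\|x\|\ge4$ we have $f=z+\eta\|x\|^2$. This proves (ii). By (18) and the definition of $T_i$,

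$$g(x_i)=v_i(Y_i,1),\qquad f(x_i)=F_i+v_iz_i. \tag{20}$$

It remains to examine $f$ on the ray $x=x_i+\lambda s_i$.

*The segment $0\le\lambda\le1$.* On edge $i$, the functions $T_i$ and $T_{i+1}$ agree apart from their linear terms. Thus

$$f(x_i+\lambda s_i)=F_i-\Delta_i\sin^2(\pi\lambda/2)+J(\lambda), \tag{21}$$

where $J$ collects $z+B$ and the contributions of those linear terms. By (12), $|J'|\le Q_i\Delta_i^2$.

While $X$ is within $d_i/20$ of $X_i$, the function $J$ is affine with slope $\langle g_i,s_i\rangle<0$. While $X$ is within $d_{i+1}/20$ of $X_{i+1}$, it is affine with slope $\langle g_{i+1},s_i\rangle=0$. On the rest of the edge, the second term of (21) has derivative at most $-\Delta_i/Q_i$. Hence $f$ has negative derivative for $0\le\lambda<1$.

Formula (21), with $J$ constant, remains valid for $\lambda>1$ as long as $\|X-X_{i+1}\|\le d_{i+1}/20$. So $f>f(x_{i+1})$ on this part of the ray as well.

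*The rest of the ray.* Let $\lambda>1$ and $t=\|X-X_{i+1}\|\ge d_{i+1}/20$. By (8) and (12), $|z|\le\Delta_i^2(1+t)$.

If $\|x\|\ge3$, then $\mathrm{dist}(X,\Gamma)\ge1$ and $B=G=0$. By (19), $f(x)$ is then bounded below by a positive constant, whereas $f(x_{i+1})=o(1)$.

If $\|x\|<3$, then $z+B=O(\Delta_i^2)$. By (12) and (20), it suffices to prove

$$G(X)+\eta W(X)\ge F_{i+1}+\Delta_i/2. \tag{22}$$

Let $\bar X$ be a point of $\Gamma$ nearest to $X$, and put $D=\|X-\bar X\|$. It is also a nearest point to every point of the segment $\bar XX$. If this segment meets the support of $\psi_l$, then $\bar X$ is within $d_l/5$ of $\Gamma_l$. By (a), $\bar X$ must then lie on edge $l-1$ or edge $l$.

In particular, $G(X)=0$ if $\bar X=0$. If $\bar X$ lies on edge $k$, only $\psi_k$ and $\psi_{k+1}$ matter on the segment, and

$$G(X)\ge G(\bar X)-Q_k\Delta_kD\ge F_{k+1}-Q_k\Delta_k^2-Q_k\Delta_kD.$$

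We have $\eta W(X)\ge2cD^3$ for an absolute constant $c>0$. Minimizing over $D\ge0$ shows that $cD^3-Q_k\Delta_kD\ge-Q_k\Delta_k^{3/2}$. Therefore

$$G(X)+\eta W(X)\ge F_{k+2}+\Delta_{k+1}/2+cD^3. \tag{23}$$

If $k<i$, this gives (22). Suppose instead that $k\ge i$ or $\bar X=0$. The distance from $X$ to edge $i$ is $t$, and its distance to edge $i+1$ is at least $t\sin\phi_i$. By lemma (4), its distance to the later part of $\Gamma$ is at least $d_i$. Thus $D\ge1/Q_i$. The left side of (22) is then at least $cD^3\ge1/Q_i$, while the right side is at most $Q_i\Delta_i$. This proves (22) in every case.

*The run of the algorithm.* Define $C_0$ by (6). Take $H_0=(C_0+g_0g_0^T)^{-1}$ on $R^3$, and the identity on the remaining coordinates. This matrix is positive definite, and its associated matrix on $R^3$ in lemma (1) is $C_0$.

By lemma (2), the first search ray has direction $s_0$. Its unique minimum is $x_1$, where the gradient is given by (20). By induction, algorithm $V$ stays in $R^3$ and generates exactly the points $x_i$, whatever the $\kappa_i$. This proves (iii). Since $x_i\to0$ and $(\partial f/\partial z)(0)=1$, (iv) holds too.

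Finally, algorithm $V$ is invariant under invertible affine changes of variables, as are (i)–(iv) and membership in $C^{1,\omega}$. Such a change carries our initial point and matrix to the prescribed ones. The proof is complete.

**Remark 2** By (12) and (20), $f(x_i)-f(x_{i+1})\ge\Delta_i/2\ge\delta_i$. The steps therefore also satisfy the strong Wolfe conditions, for every admissible pair of constants.

## CONCLUSIONS

The smoothness question raised in [1] has different answers for different algorithms. With exact searches and no sequence breaking, continuity of the gradient makes the limit of a convergent Fletcher-Reeves or $A_1(0)$ sequence stationary. For the Fletcher-Powell and BFGS algorithms on general functions of three or more variables, the Lipschitz modulus gives this guarantee and no weaker modulus does. The cause is visible in (15): oscillations of the gradient with arbitrarily small amplitude can have a fixed cumulative effect on the metric.

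The example is nonconvex, assumes exact arithmetic, and is built for a given starting point and matrix. We have not shown that the failure persists when these initial data are perturbed.
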